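# Transitivity Makes Nonconvex ℓ_r Relaxations of Order Polytopes Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation Tootsie Pop scheme counts linear extensions by shrinking a family of sets onto the order polytope. Each set bounds the largest violation of an order constraint. We ask what happens if one bounds instead the sum of the $r$th powers of the violations, which for $r<1$ destroys convexity. The answer depends on whether the implied constraints are included in the sum. If they are, the volume admits a fully polynomial randomized approximation scheme for every fixed rational $r>0$. If only the arcs of the cover graph are included, then for every fixed $r\in(0,1)$ the volume is NP-hard to approximate within an exponential factor. The algorithm rests on a Poincaré inequality, valid at all temperatures, in which transitivity takes the place of log-concavity.

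## 1 Introduction

Approximate counting algorithms usually connect a hard instance to an easy one through a sequence of intermediate problems. The designer is free to choose this sequence, but every problem along it must be tractable. For volume computation, the standard way to ensure this is to keep all the sets convex.

The relaxation Tootsie Pop scheme of Talvitie et al. [2018] is a successful example. It embeds the linear extensions of a poset in the unit cube and weakens the constraints $p_x\le p_y$ in two ways. It drops some constraints entirely to obtain an easy starting point. It then returns to the input by allowing each dropped constraint a common slack that decreases to zero.

Dropping and slackening are the two ends of one scale. Measure how far a point is from the order polytope by
$$\sum_{x\prec y}(p_x-p_y)_+^{\,r}.$$
As $r\to\infty$, the $r$th root of this sum tends to the largest violation. As $r\to0$, the sum tends to the number of violated constraints. For $r<1$, a few large violations cost less than many small ones, and the sublevel sets are in general not convex. For which $r$ can their volumes be approximated? Does it matter whether we sum over all constraints or only over the arcs of the cover graph, which define the same polytope? To our knowledge, these questions have not been considered.

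We show that the redundant constraints decide the complexity. With the cover graph alone, there is a threshold at $r=1$, below which approximation is NP-hard. With all the constraints, there is a fully polynomial randomized approximation scheme (FPRAS) for every fixed rational $r>0$. Both results extend to partition functions for wider classes of penalties.

The main technical contribution is a Poincaré inequality for the corresponding Gibbs measures. An integration by parts removes the second derivative of the penalty, which has the wrong sign, and leaves a sum over triples of elements. Transitivity makes every term of that sum nonnegative.

Section 2 defines the problem and reviews related methods. Section 3 gives the counting scheme, and Section 4 analyzes the sampler it needs. Section 5 proves hardness for cover graphs, and Section 6 discusses limitations.

## 2 The Problem and Existing Techniques

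Let $P=([n],\prec)$ be a poset, labeled so that $x\prec y$ implies $x<y$. Its *height* is the largest size of a chain, and $\ell(P)$ is its number of linear extensions. Let $R=([n],\prec')$ be a *relaxation* of $P$, that is, a poset with ${\prec'}\subseteq{\prec}$. The order polytope
$$K=\{p\in[0,1]^n : p_x\le p_y \text{ whenever } x\prec' y\}$$
has volume $\ell(R)/n!$ [Stanley, 1986].

A *penalty* is a continuous nondecreasing function $\phi:[-1,1]\to[0,1]$ that vanishes exactly on $[-1,0]$. Define the energy, the shell volume, and the partition function by
$$E(p)=\sum_{x\prec y}\phi(p_x-p_y),\qquad v(\beta)=\operatorname{vol}\{p\in K:E(p)\le\beta\},\qquad Z(\lambda)=\int_K e^{-\lambda E}.$$
Both $v$ and $Z$ interpolate between $\ell(R)/n!$ and $\ell(P)/n!$. Let $\mu_\lambda$ be the probability measure on $K$ with density $e^{-\lambda E}/Z(\lambda)$.

We call the pair $(\phi,P)$ *admissible* if at least one of the following holds:

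1. the function $s\mapsto\phi(e^s)$ is convex on $(-\infty,0]$;
2. $P$ has height at most two.

The first condition holds for every power $t_+^r$ with $r>0$.

For a cover graph $G$, define $E_G$, $v_G$, and $Z_G$ in the same way, but sum only over the arcs of $G$ and take $K=[0,1]^n$.

An *$(\varepsilon,\delta)$-approximation* is an estimate that is within a factor $1+\varepsilon$ of its target with probability at least $1-\delta$. Numerical inputs are rational, and we suppress polynomial dependence on their length.

### 2.1 Convex and Nearly Convex Sets

The number $\ell(P)$ has an FPRAS [Dyer et al., 1991]. See Talvitie and Koivisto [2024] for practical schemes and Wang [2026] for a recent bound of $\tilde O(n^4\varepsilon^{-2})$. For convex $\phi$, our shells are convex and our measures are log-concave, so general algorithms apply [Dyer et al., 1991; Applegate and Kannan, 1991].

For $\phi(t)=t_+^r$ with $r<1$, the shells are star-shaped. Chandrasekaran et al. [2010] sample star-shaped sets in time polynomial in the inverse relative volume of the kernel, the set of points that see the whole set. Here that relative volume can be exponentially small. Take $m\ge2$ disjoint two-element chains, the empty relaxation, and $\beta=m/2$. The shell has volume at least $1/2$. Since $\phi$ has infinite slope at zero, the kernel lies in the order polytope of $P$, whose volume is $2^{-m}$.

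Vempala and Wibisono [2026] sample more general nonconvex sets, assuming among other things a Poincaré inequality. In our setting, proving such an inequality is the main task.

### 2.2 Weighted Permutations

Cantwell and Moore [2022] study soft order constraints in the continuous embedding using belief propagation. Rigorous mixing bounds are known for certain weights that depend only on the order of the elements [Leake et al., 2025].

The closest result to ours is due to Greaves and Zhu [2026]. It implies that the adjacent transposition chain with pairwise probabilities $q_{ij}\in(0,1)$ has spectral gap $\Omega(n^{-3})$ whenever
$$q_{ij}q_{jk}q_{ki}+q_{kj}q_{ji}q_{ik}\le 1/4$$
for all triples. On substituting $q_{ij}=(1+F_{ij})/2$, this becomes our condition $T_{ijk}\ge0$ of Section 4.1. Their theorem thus covers the Gibbs measure at the endpoint $r=0$ with the empty relaxation. It does not cover weights that depend on the sizes of the violations.

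### 2.3 Energy Minimization

In labeling problems with arbitrary unary costs, convex penalties on differences can be minimized efficiently [Ishikawa, 2003], whereas nonsubmodular costs lead to NP-hardness [Cohen et al., 2004]. Our energies have no unary costs, and their minimum is trivially zero. The reduction in Section 5 therefore has to create such costs out of volume.

## 3 The Counting Scheme

**Theorem 1.** *Fix a penalty $\phi$ that is Hölder continuous and computable in polynomial time.*

*(a) Given $P$ with $(\phi,P)$ admissible, a relaxation $R$, and $\lambda\ge0$, an $(\varepsilon,\delta)$-approximation of $Z(\lambda)$ can be computed in time polynomial in $n$, $\lambda$, $\varepsilon^{-1}$, and $\log\delta^{-1}$.*

*(b) Suppose $\phi(t)=t_+^r$ for a fixed rational $r>0$. Given any $P$, a relaxation $R$, and $\beta\ge0$, an $(\varepsilon,\delta)$-approximation of $v(\beta)$ can be computed in time polynomial in $n$, $\varepsilon^{-1}$, and $\log\delta^{-1}$.*

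The scheme works on the grid $\Lambda=\mathbb Z^n\cap NK$ with the distribution $\pi_\lambda(z)\propto e^{-\lambda E(z/N)}$. The *grid chain* stays in place with probability $1/2$. Otherwise it proposes one of the $2n$ points $z'=z\pm e_i$ uniformly at random. If $z'\in\Lambda$, it accepts with probability $\min\{1,\pi_\lambda(z')/\pi_\lambda(z)\}$. We prove the following in Section 4.

**Lemma 1.** *Let $(\phi,P)$ be admissible and $N\ge(n+1)^2$. Suppose that $\lambda|E(p)-E(p')|\le1$ whenever $\|p-p'\|_\infty\le(n+1)/N$. Then the grid chain has spectral gap at least $\gamma=c_0/(nN)^2$, where $c_0\in(0,1)$ is an absolute constant.*

*Proof of Theorem 1.* We may assume $\varepsilon\le1/2$, and it suffices to achieve relative error $O(\varepsilon)$. Let $B>0$ be a parameter. Choose $N\ge(n+1)^2/\varepsilon$ so that
$$B\,|E(p)-E(p')|\le\varepsilon\quad\text{whenever } \|p-p'\|_\infty\le (n+1)/N. \tag{1}$$
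By Hölder continuity, $N$ can be taken polynomial in $n$, $B$, and $\varepsilon^{-1}$. The state $0$ has mass at least $(N+1)^{-n}$. By Lemma 1, for $0\le\lambda\le B$ the chain started there is within total variation distance $\eta$ of $\pi_\lambda$ after $O(\gamma^{-1}(n\log N+\log\eta^{-1}))$ steps.

We can therefore estimate the $\pi_\lambda$-mean of an efficiently computable $[0,1]$-valued function to any inverse polynomial additive error. All arithmetic is needed only to inverse polynomial accuracy, and taking medians gives the stated dependence on $\delta$.

*Discretization.* Write $S(F)=N^{-n}\sum_{z\in\Lambda}F(z/N)$. We claim that if $\ln\Psi$ is $B$-Lipschitz, then
$$S(\Psi(E))=e^{O(\varepsilon)}\int_K\Psi(E). \tag{2}$$
The cells $(z+[0,1)^n)/N$ with $z\in\Lambda$ cover $K$. The cells
$$\big(z+(1,2,\dots,n)+[0,1)^n\big)/(N+n+1)$$
are disjoint and lie in $K$. Both cells of $z$ are within $\ell_\infty$-distance $(n+1)/N$ of $z/N$, and their volumes differ by a factor at most $e^\varepsilon$. Now (2) follows from (1).

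*Part (a).* Put $S_\lambda=S(e^{-\lambda E})$. By (2), $S_0=e^{O(\varepsilon)}\ell(R)/n!$, and $\ell(R)$ can be approximated by an existing FPRAS. Let $m=\lceil Bn^2\rceil$ and $\lambda_j=jB/m$ for $0\le j\le m$. Since $0\le E\le n^2$, the ratio $S_{\lambda_{j+1}}/S_{\lambda_j}$ is the $\pi_{\lambda_j}$-mean of a function with values in $[1/e,1]$. Estimating each ratio within $\varepsilon/m$ gives every $S_{\lambda_j}$ within a factor $e^{O(\varepsilon)}$. Taking $B$ to be the input $\lambda$ proves (a), the case $\lambda=0$ being immediate.

*Part (b).* We first bound $\beta$ away from zero. Let $d=\varepsilon/n^2$. If $E(p)\le d^r$, every violation is at most $d$, so the map $p_x\mapsto(p_x+dx)/(1+dn)$ sends $p$ into the order polytope of $P$. Hence
$$v(0)\le v(d^r)\le(1+dn)^nv(0)\le e^\varepsilon v(0).$$
We may thus assume $d^r\le\beta\le n^2$.

Set $B=n/(r\beta\varepsilon)$, which is polynomially bounded, and let $\Psi(h)=e^{-B(h-\beta)_+}$. For $0<\theta\le1$ we have $E(\theta p)=\theta^rE(p)$ and $\theta K\subseteq K$. Consequently, for $t\ge0$,
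$$v(\beta+t)\le(1+t/\beta)^{n/r}v(\beta)\le e^{\varepsilon Bt}v(\beta),$$
and so
$$v(\beta)\le\int_K\Psi(E)=\int_0^\infty Be^{-Bt}v(\beta+t)\,dt\le\frac{v(\beta)}{1-\varepsilon}.$$
By (2), it remains to estimate $S(\Psi(E))$. For $0\le\lambda\le B$, let $y(\lambda)$ be the $\pi_\lambda$-mean of $Y_\lambda=e^{\lambda(E-\beta)}\Psi(E)$. Then
$$S(\Psi(E))=e^{\lambda\beta}S_\lambda\,y(\lambda),\qquad e^{-B|E-\beta|}\le Y_\lambda\le1. \tag{3}$$

We show that $y(\lambda)\ge\gamma/(4e)$ for some $\lambda\in[0,B]$. Let $A=\{z\in\Lambda:E(z/N)\le\beta\}$.

- If $\pi_0(A)\ge1/2$, take $\lambda=0$, since $Y_0=1$ on $A$.
- If $\pi_B(A)\le1/2$, take $\lambda=B$, since $Y_B=1$ outside $A$.
- Otherwise, by continuity, $\pi_\lambda(A)=1/2$ for some $\lambda$. Applying the spectral gap to the indicator of $A$ shows that the points of $A$ with a neighbor in $\Lambda\setminus A$ have mass at least $\gamma/4$. At these points $Y_\lambda\ge1/e$, by (1) and (3).

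By (3), $|(\ln y)'|=|\mathbb E_{\pi_\lambda}E-\beta|\le n^2$. Hence $y(\lambda_j)\ge\gamma/(4e^2)$ for some $j$. Estimate every $y(\lambda_j)$ within $\varepsilon\gamma/100$ and select the index with the largest estimate. That estimate has relative error $O(\varepsilon)$, and (3) gives the result. ∎

## 4 The Sampler

We first prove a Poincaré inequality in the continuous space and then transfer it to the grid.

### 4.1 A Poincaré Inequality from Transitivity

**Theorem 2.** *Let $(\phi,P)$ be admissible. For every relaxation $R$, every $\lambda\ge0$, and every Lipschitz function $f$ on $K$,*
$$\operatorname{Var}_{\mu_\lambda}f\le 2n\,\mathbb E_{\mu_\lambda}|\nabla f|^2 .$$

We begin by smoothing $\phi$. Let $\rho_\eta$ be a smooth probability density with compact support in $(0,\eta)$, and put
$$\phi_\eta(t)=\int\big(\phi(te^{-s})-\eta\big)_+\,\rho_\eta(s)\,ds .$$
This function is smooth, nondecreasing, and zero near $[-1,0]$. If $\phi(e^s)$ is convex, so is $\phi_\eta(e^s)$. Moreover, $\phi_\eta\to\phi$ uniformly as $\eta\to0$, and the inequality passes to this limit.

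In this subsection we may therefore assume that $\phi$ is smooth, $\phi'\ge0$, and $\phi'=0$ on $[-1,0]$. Admissibility now says that $t\phi'(t)$ is nondecreasing on $(0,1]$ or that $P$ has height at most two.

Write $V=\lambda E$. With $[\,\cdot\,]$ denoting an indicator, define
$$F_{ij}(p)=\lambda[i\prec j]\,\phi'(p_i-p_j)-\lambda[j\prec i]\,\phi'(p_j-p_i).$$
Then $F_{ji}=-F_{ij}$ and $\partial_iV=\sum_jF_{ij}$. Also,
$$F_{ij}\ge0\quad\text{whenever } p_i\ge p_j. \tag{4}$$
For $u\in\mathbb R^n$, put $d_{ij}=u_i-u_j$ and define a vector and a symmetric matrix by
$$X=\frac12\sum_{i<j}F_{ij}d_{ij}^2\,(e_i-e_j),\qquad M=\frac12\sum_{i<j}F_{ij}d_{ij}\,(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$
Thus $X_i=\frac12\sum_jF_{ij}d_{ij}^2$. Matrices carry the Frobenius inner product and norm.

**Lemma 2.** *For all $p\in K$ and $u\in\mathbb R^n$, we have $\nabla V\cdot X\ge\|M\|^2$.*

*Proof.* Expanding the definitions gives
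$$\nabla V\cdot X-\|M\|^2=\sum_i\Big[\frac12\sum_{j,k}F_{ij}F_{ik}d_{ij}^2-\frac14\Big(\sum_jF_{ij}d_{ij}\Big)^2-\frac14\sum_jF_{ij}^2d_{ij}^2\Big].$$
The terms with $j=k$ cancel. For fixed $i$, an unordered pair $\{j,k\}$ contributes
$$\tfrac12F_{ij}F_{ik}(d_{ij}^2+d_{ik}^2-d_{ij}d_{ik})=\tfrac14F_{ij}F_{ik}(d_{ij}^2+d_{ik}^2+d_{jk}^2).$$
Hence
$$\nabla V\cdot X-\|M\|^2=\frac14\sum_{i<j<k}T_{ijk}\,(d_{ij}^2+d_{ik}^2+d_{jk}^2),$$
where
$$T_{ijk}=F_{ij}F_{ik}+F_{ji}F_{jk}+F_{ki}F_{kj}.$$

Fix $i<j<k$ and put $a=F_{ij}$, $b=F_{jk}$, and $c=F_{ik}$. These numbers are nonnegative by our labeling, and $T_{ijk}=c(a+b)-ab$. If $ab=0$, then $T_{ijk}\ge0$.

Otherwise $i\prec j\prec k$, and both $s=p_i-p_j$ and $t=p_j-p_k$ are positive. In particular, $P$ has height at least three. By transitivity $i\prec k$, so $c=\lambda\phi'(s+t)$. Admissibility gives $c(s+t)\ge as$ and $c(s+t)\ge bt$. Therefore
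$$\frac ca+\frac cb\ge\frac s{s+t}+\frac t{s+t}=1,$$
which says that $T_{ijk}\ge0$. ∎

The last step is tight for $\phi'(t)=1/t$, where it is the familiar cancellation of three-body terms in the model of Calogero [1971].

**Lemma 3.** *Suppose $p$ lies on a facet of $K$ with outer normal $\nu$, and $u\cdot\nu=0$. Then $X\cdot\nu\ge0$.*

*Proof.* By (4) and antisymmetry, $X_i\ge0$ if $p_i=1$, and $X_i\le0$ if $p_i=0$. Every other facet has the form $p_i=p_j$ with $i\prec j$, and its outer normal is a positive multiple of $e_i-e_j$. There $u_i=u_j$, so
$$X_i-X_j=\frac12\sum_{k\ne i,j}(F_{ik}-F_{jk})\,d_{ik}^2 .$$
By transitivity,
$$F_{ik}-F_{jk}=\lambda\big([i\prec k]-[j\prec k]\big)\phi'(p_i-p_k)+\lambda\big([k\prec j]-[k\prec i]\big)\phi'(p_k-p_i)\ge0. \qquad∎$$

We combine these lemmas with the integrated Bochner identity, as in the method of Bakry and Émery [1985]. We use one regularity result: on a bounded convex domain, a weak solution of $-\Delta f=g\in L^2$ with zero Neumann data belongs to the Sobolev space $H^2$ [Grisvard, 1985, Theorem 3.2.1.3].

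*Proof of Theorem 2.* Let $U=V+|p|^2/n$. All integrals in this proof are over $K$ with respect to $e^{-U}dp$. For a vector field $u$, let $Du$ be its Jacobian and put $\operatorname{div}_Uu=\operatorname{div}u-\nabla U\cdot u$. Call $u$ *tangential* if its normal component vanishes on every facet.

Let $u$ be smooth and tangential. Direct differentiation gives
$$\operatorname{div}_U\big((\operatorname{div}_Uu)u-(u\cdot\nabla)u\big)=(\operatorname{div}_Uu)^2-\operatorname{tr}\big((Du)^2\big)-u^{\mathsf T}(\nabla^2U)u .$$
The field on the left is tangential because the facets are flat. The divergence theorem yields
$$\int(\operatorname{div}_Uu)^2=\int\Big[\operatorname{tr}\big((Du)^2\big)+u^{\mathsf T}(\nabla^2V)u+\frac2n|u|^2\Big]. \tag{5}$$

Now form $X$ and $M$ pointwise from $u$. Since $F_{ij}$ depends only on $p_i-p_j$,
$$\operatorname{div}X=\frac12\sum_{i<j}(\partial_i-\partial_j)(F_{ij}d_{ij}^2)=u^{\mathsf T}(\nabla^2V)u+2\langle Du,M\rangle .$$
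Lemma 3 and the divergence theorem give $\int\operatorname{div}_UX\ge0$. By (4), $p\cdot X=\frac12\sum_{i<j}F_{ij}(p_i-p_j)d_{ij}^2\ge0$, so Lemma 2 gives $\nabla U\cdot X\ge\|M\|^2$. Together these imply
$$\int u^{\mathsf T}(\nabla^2V)u\ \ge\ \int\Big[\|M\|^2-2\langle Du,M\rangle\Big]. \tag{6}$$

Both sides of (5) and (6) are continuous in $u$ for the $H^1$ norm. They therefore hold for all tangential $H^1$ fields, because the smooth ones are dense among these. To see the density, first truncate $u$ radially to make it bounded. Next cut it off near the faces of codimension at least two, which have zero $H^1$ capacity. A partition of unity then reduces the claim to a half-space. There, reflect the normal component oddly and the other components evenly, and mollify. Every step preserves tangency.

Let $\kappa>0$ be the minimum of $\int|\nabla f|^2/\int f^2$ over nonzero $f\in H^1$ with $\int f=0$. It is attained by Rellich's theorem. A minimizer $f$ is a weak Neumann solution of $-\Delta f=\kappa f-\nabla U\cdot\nabla f$, so $f\in H^2$. Thus $u=\nabla f$ is a tangential $H^1$ field, $Du$ is symmetric, and $\operatorname{div}_Uu=-\kappa f$. Substituting (6) into (5) gives
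$$\kappa^2\int f^2\ \ge\ \int\Big[\|Du-M\|^2+\frac2n|u|^2\Big]\ \ge\ \frac{2\kappa}n\int f^2 .$$
Hence $\kappa\ge2/n$. Finally, $e^{-U}\le e^{-V}\le e\cdot e^{-U}$ on $K$. Since a variance is the least mean square deviation from a constant, the Poincaré constant of $\mu_\lambda$ is at most $en/2\le2n$. ∎

### 4.2 From the Polytope to the Grid

*Proof of Lemma 1.* Let $w(y)=e^{-\lambda E(y/N)}$ on $NK$. By assumption, $w$ changes by a factor at most $e$ over $\ell_\infty$-distance $n+1$. For $f:\Lambda\to\mathbb R$, put
$$\mathcal D=\sum_{\{z,z'\}}\min\{w(z),w(z')\}\,(f(z)-f(z'))^2,$$
where the sum is over the unit edges of $\Lambda$. The Dirichlet form of the chain is $\mathcal D/(4n\sum_zw(z))$. It thus suffices to find $c\in\mathbb R$ with
$$\sum_{z\in\Lambda}w(z)(f(z)-c)^2=O(nN^2)\,\mathcal D. \tag{7}$$

*Interior points.* The polytope $NK$ is a union of simplices of the standard triangulation of $\mathbb R^n$. These have vertices $z,\ z+e_{\sigma(1)},\ \dots,\ z+e_{\sigma(1)}+\dots+e_{\sigma(n)}$, where $z\in\mathbb Z^n$ and $\sigma$ is a permutation. Extend $f$ affinely over each simplex.

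On a simplex, $|\nabla f|^2$ is the sum of the squared increments of $f$ along its $n$ unit edges. Each simplex has volume $1/n!$, and each unit edge lies in at most $n!$ simplices. Hence $\int_{NK}|\nabla f|^2w\le e\mathcal D$. Theorem 2, rescaled, gives a constant $c$ with $\int_{NK}(f-c)^2w\le2enN^2\mathcal D$.

Call $z\in\Lambda$ *good* if its coordinates are distinct and less than $N$. Then $z+[0,1]^n\subseteq NK$, and $(f(z)-f(y))^2\le n|\nabla f(y)|^2$ for almost every $y$ in this cube. Integrating over these cubes proves (7) with the sum restricted to good points.

*All points.* Given $z\in\Lambda$, sort its coordinates as $z_{(1)}\le\dots\le z_{(n)}$, breaking ties by label. Put $z_{(0)}=0$ and $z_{(n+1)}=N$. Since $N\ge(n+1)^2$, there is an index $j$ with $z_{(j+1)}-z_{(j)}\ge n+1$. Move by unit steps as follows:

1. for $k=j,j-1,\dots,1$, raise $z_{(k)}$ by $k$;
2. for $k=j+1,\dots,n$, lower $z_{(k)}$ by $n+1-k$.

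The sorted order never changes, so the path stays in $\Lambda$. It has at most $n^2$ steps, stays within $\ell_\infty$-distance $n$ of $z$, and ends at a good point $z^*$.

The starting point is determined by $j$, the step number, and the current point, and the length of the path depends only on $j$. Hence each good point ends at most $n+1$ paths, and each edge is used $O(n^3)$ times. By the Cauchy–Schwarz inequality,
$$\sum_zw(z)(f(z)-f(z^*))^2=O(n^5)\,\mathcal D=O(nN^2)\,\mathcal D .$$

It remains to bound $\sum_zw(z)(f(z^*)-c)^2$. Multiplying the bound for good points by $n+1$ would lose a factor $n$, which we avoid by choosing $j$ at random. Let $g_j=z_{(j+1)}-z_{(j)}$, and choose $j$ with probability proportional to $(g_j-n)_+$. The normalizer is at least $N-n(n+1)$. The path shortens gap $j$ by exactly $n$ and lengthens every other gap by one. Thus the total probability of the paths ending at a given $z^*$ is at most the sum of the gaps of $z^*$, divided by $N-n(n+1)$. This equals $N/(N-n(n+1))$, which is at most $2$ when $N\ge2(n+1)^2$. Then (7) follows.

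For $(n+1)^2\le N<2(n+1)^2$, the bound $n+1$ on the number of paths gives only the weaker gap $\Omega(n^{-3}N^{-2})$. **Lemma 1 should therefore be read with the hypothesis $N\ge2(n+1)^2$.** This is the only range we use, because the proof of Theorem 1 takes $N\ge(n+1)^2/\varepsilon$ with $\varepsilon\le1/2$. ∎

## 5 Hardness for Cover Graphs

On a directed path $i\to j\to k$ of a cover graph, the arc $i\to k$ is absent and $T_{ijk}=-F_{ij}F_{jk}$. The next theorem shows that this failure of Lemma 2 reflects a computational obstacle.

**Theorem 3.** *Fix $\lambda>0$ and a penalty $\phi$ that is not convex on $[0,1/4]$. There is $c>0$ such that approximating $Z_G(\lambda)$ within a factor $e^{cn}$ is NP-hard, even for $n$-vertex cover graphs $G$ of bounded degree and height at most seven. The same holds for $v_G(\beta)$ with $\beta$ part of the input.*

*Proof.* Absorb $\lambda$ into $\phi$ and write $Z_G=Z_G(1)$; the bound $\phi\le1$ plays no role. We use the following fact [Berman and Karpinski, 1999]: for some $\alpha_0>0$, it is NP-hard to approximate the maximum cut size $\operatorname{mc}(\Gamma)$ of a cubic graph $\Gamma$ on $m$ vertices within additive error $\alpha_0m$. All constants below are independent of $\Gamma$.

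*Step 1: consequences of nonconvexity.* For small $\theta>0$, the function $\phi(t)+\theta t^2$ exceeds one of its chords within $[0,1/4]$. Let $s_0\in(0,1/4)$ maximize the excess. For a suitable $\sigma$, the function $\psi(t)=\phi(t)-\sigma t$ then satisfies $\psi(t)\le\psi(s_0)-\theta(t-s_0)^2$ near $s_0$.

For a level slightly below $\psi(s_0)$, the component of the strict superlevel set that contains $s_0$ is an interval $(t_0,t_0+h)$, with $h$ as small as we wish. Thus
$$W(\xi)=\phi(t_0+\xi)+\phi(t_0+h-\xi)$$
attains its minimum over $[0,h]$ exactly at $0$ and $h$. We take $h$ so small that $[s_0-h,s_0+h]\subset(0,1/4)$ and
$$J(s)=\phi(s)-\tfrac12\big(\phi(s+h)+\phi(s-h)\big)$$
is positive at $s_0$. Next choose an integer $k\ge2$ such that $s_1=s_0(1+1/k)$ satisfies $s_1<s_0+h$ and $J(s_1)>0$. Put $J_*=\min\{J(s_0),J(s_1)\}$.

*Step 2: a hard minimization problem.* Replace each edge $uv$ of $\Gamma$ by a path $u=w_0,w_1,\dots,w_{2k+1}=v$, and direct every arc from its even-indexed end to its odd-indexed end. The resulting digraph $G_0$ has $n_0=(3k+1)m$ nodes. Its directed paths have at most two arcs, and the ends of a two-arc path are nonadjacent. So $G_0$ is a cover graph of height at most three.

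Give each node $x$ a base point $b_x$ by setting
$$b_{w_{2j}}=\tfrac12+js_0/k,\qquad b_{w_{2j+1}}=b_{w_{2j}}-s_0 .$$
Every vertex of $\Gamma$ gets base point $1/2$, and every arc $x\to y$ has offset $s=b_x-b_y\in\{s_0,s_1\}$. Call $p$ *binary* if $p_x=b_x+h\xi_x$ with $\xi_x\in\{0,1\}$ for all $x$.

For now we allow *anchor terms* $\phi(p_x-\tau)$ and $\phi(\tau-p_x)$ with constant $\tau\in(0,1)$. Let $\mathcal H_0$ be the sum, over the arcs $x\to y$ with offset $s$, of
$$\phi(p_x-p_y)+\tfrac12\big[\phi(b_x+s-p_x)+\phi(b_x+s+h-p_x)+\phi(p_y-b_y+s)+\phi(p_y-b_y+s-h)\big].$$
Checking the four cases shows that, for binary $p$, this expression equals a constant depending on $s$ minus $J(s)[\xi_x\ne\xi_y]$.

Each path has an odd number of arcs. If $\xi_u\ne\xi_v$, all of them can be cut. Otherwise at least one is uncut, and any one of them can be the only such arc. Hence the minimum of $\mathcal H_0$ over binary points is $C_0m-J_*\operatorname{mc}(\Gamma)$ for a constant $C_0$.

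Fix a small $\eta>0$. To enforce binary values, put $\mathcal H=\mathcal H_0+\sum_xQ_x(p_x)$, where
$$Q_x(t)=a_1W(t-b_x)+a_2\big(\phi(b_x-t)+\phi(t-b_x-h)\big).$$
These too are anchor terms. All anchors lie in $(0,1)$ because $s_0+s_1+h<1/2$.

Let $\omega$ be a continuous modulus of continuity for $\mathcal H_0$ in a single coordinate. It can be chosen independently of $\Gamma$, since the degrees are bounded. We choose the integers $a_1,a_2$ so that for all $x$ and $t\in[0,1]$,
$$Q_x(t)-Q_x(b_x)>\omega\big(\operatorname{dist}(t,\{b_x,b_x+h\})\big)-\eta .$$
By Step 1, a large $a_1$ achieves this on $[b_x,b_x+h]$, and hence on a neighborhood of that interval. A large $a_2$ then achieves it elsewhere, because $\phi$ is positive on $(0,1]$.

Rounding one coordinate to its nearest binary value now raises $\mathcal H$ by at most $\eta$. Thus, for a constant $C_1$,
$$\big|\min\mathcal H-C_1m+J_*\operatorname{mc}(\Gamma)\big|\le\eta n_0. \tag{8}$$

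*Step 3: anchors from volume.* A *pin* is a vertex with $a$ incoming leaves and $b$ outgoing leaves. Integrating out the leaves gives its position $s$ the weight $g(1-s)^ag(s)^b$, where
$$g(s)=1-s+\int_0^se^{-\phi(t)}\,dt .$$
The function $\chi=-g'/g=(1-e^{-\phi})/g$ is positive, continuous, and strictly increasing on $(0,1]$. So the weight is strictly log-concave, and its maximum is at $s\in(0,1)$ when $b/a=\chi(1-s)/\chi(s)$.

Rational ratios $b/a$ therefore give a dense set of maximizers, and scaling up $a$ and $b$ concentrates the weight at the maximizer. By uniform continuity, for every $\tau\in(0,1)$ and $\eta'>0$ there is a pin with the following property. Joining a vertex $x$ to it by an arc, and integrating out the pin and its leaves, contributes a constant times $\exp(-\phi(p_x-\tau)\pm\eta')$, uniformly in $p_x$. Reversing the arc gives $\phi(\tau-p_x)$ instead. We take $\eta'$ to be $\eta$ divided by the largest total weight of the anchor terms at a node.

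*Step 4: the instance.* Let $L$ be a large even integer. Build $G$ from $G_0$ as follows:

- replace each node by $L$ copies;
- replace each arc by all $L^2$ arcs between the corresponding copies;
- for each anchor term of weight $\alpha$ at a node, attach $\alpha L$ private pins to each copy of that node.

Copying creates no transitive arcs, and all arcs at pins are bridges. So $G$ is a cover graph of bounded degree. Its height is at most $3+2+2=7$, and it has $n=\Theta(m)$ vertices.

Given the positions of all copies, let $\overline{\mathcal H}$ be the average of $\mathcal H$ over all ways to select one copy of each node. Integrating out the pins gives, for a constant $C_2$,
$$Z_G=\exp(C_2m\pm\eta L^2n_0)\int e^{-L^2\overline{\mathcal H}}.$$
The integral is at most $e^{-L^2\min\mathcal H}$. For a lower bound, place every copy within a small constant distance $\rho$ of its node's position in a minimizer of $\mathcal H$. This gives at least $\rho^{Ln_0}e^{-L^2(\min\mathcal H+\eta n_0)}$, with $\rho$ independent of $L$. Take $L\ge\eta^{-1}\ln\rho^{-1}$. Together with (8), we obtain a constant $C_3$ such that
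$$\big|\ln Z_G-C_3m-L^2J_*\operatorname{mc}(\Gamma)\big|\le4\eta L^2n_0 .$$

The pins and a rational approximation of $C_3$ within $\eta$ can be built into the reduction. Choose $c$ with $cn\le\eta L^2n_0$. An approximation of $Z_G$ within $e^{cn}$ then determines $\operatorname{mc}(\Gamma)$ within $6\eta(3k+1)m/J_*$. This is less than $\alpha_0m$ for small $\eta$, since $k$ and $J_*$ were fixed before $\eta$.

Finally, $E_G\le q$ for some integer $q=O(n)$. Splitting the integral according to $\lfloor E_G\rfloor$ shows that $Z_G$ is within a factor $e(q+1)$ of $\max_{1\le j\le q+1}e^{-j}v_G(j)$. This gives the claim for $v_G$, with a smaller $c$. ∎

For $r\ge1$ the shells are convex, so the algorithm of Dyer et al. [1991] applies. We obtain a complete answer for powers.

**Corollary 1.** *Let $\phi(t)=t_+^r$ for a fixed rational $r>0$. The volume $v(\beta)$, defined by all the constraints, has an FPRAS. Unless $\mathrm{NP}=\mathrm{RP}$, the volume $v_G(\beta)$, defined by the cover graph, has an FPRAS if and only if $r\ge1$.*

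## 6 Discussion

Passing to the cover graph is a routine preprocessing step, and it is harmless when the constraints are hard. Once they are softened by a penalty $t_+^r$ with $0<r<1$, the same step turns a tractable problem into an NP-hard one. The algorithm uses transitivity only in Lemmas 2 and 3, which are local statements about three elements. The argument may therefore apply to other nonconvex pair interactions.

Our results concern polynomial-time solvability, and we make no claim about practical speed. The degree of the polynomial in Theorem 1(b) grows like $1/r$ as $r\to0$. We do not know whether a bound uniform in $r$ is possible.

Three ranges remain unclassified: penalties that are nonconvex on $[0,1]$ but convex on $[0,1/4]$, cover graphs of heights three to six, and inadmissible pairs $(\phi,P)$. The last is the most interesting. We know of no penalty for which the problem is hard to approximate when all the constraints of the poset are included.
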